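# Time–Memory Trade-offs for Strategy Generation in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The double oracle algorithm solves a continuous zero-sum game by collecting best responses, and it never discards any of them. For Lipschitz games on $[0,1]^n$ it reaches accuracy $\epsilon$ with $O(\epsilon^{-n})$ iterations and stored strategies, even if the responses are optimal only up to a fixed factor $\alpha<1$. We study the cost of reducing this memory. Our algorithms store only a prescribed initial pair and strategies returned by the oracle, but they may query any mixture of stored strategies and delete by any rule.

For all fixed $\alpha,\delta\in(0,1)$, memory $\epsilon^{-(1-\delta)n}$ forces $\exp(\Omega(\log^2(1/\epsilon)))$ iterations in the worst case. We give a randomized algorithm with memory $\epsilon^{-2}\operatorname{polylog}(1/\epsilon)$ and $\exp(O(\log^2(1/\epsilon)))$ iterations. The lower bound is therefore tight, up to the constant in the exponent, when $(1-\delta)n>2$. For exact best responses, we prove that memory $\epsilon^{-(1-\delta)n}$ forces $\exp(\epsilon^{-\Omega(1)})$ iterations in the worst case if every query is an equilibrium of a subgame.

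## 1 Introduction

Large games are often solved by generating strategies one at a time. The double oracle algorithm (McMahan, Gordon, and Blum 2003) and policy-space response oracles (Lanctot et al. 2017) solve a finite subgame and enlarge it by responses to its solution. Adam et al. (2021) proved that the double oracle algorithm finds an approximate equilibrium of every continuous zero-sum game, and Kroupa and Votroubek (2021) extended this to several players. Both proofs use the fact that a generated strategy stays in all later subgames. When a strategy is a large object, such as a trained policy, one would like to keep only a few of them.

The known lower bounds do not describe the cost of doing so. Zhang and Sandholm (2024) construct succinct games on which the algorithm takes exponentially many iterations. Li and Huang (2026) show that on the bigger-number game a number of iterations linear in the number $N$ of pure strategies is necessary for every choice of queries. Hazan and Koren (2016) prove a bound of order roughly $\sqrt N$ in a more general oracle model. Bounds on iterations of this kind cannot exceed $2N$, since an algorithm that forgets nothing stops by then.

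Bounded archives of strategies were proposed for coevolution by Ficici and Pollack (2003). Trade-offs involving bits of memory are known for convex optimization and feasibility (Marsden et al. 2022; Yu and Blanchard 2026) and for online learning (Peng and Rubinstein 2023). We are not aware of an earlier superpolynomial time–memory trade-off for strategy generation.

This paper shows that the polynomial guarantee of the double oracle algorithm needs almost all of its memory. Suppose that the oracle recovers at least a fraction $\alpha$ of the duality gap. Our main result (Theorem 3.1) concerns finite games with small $\epsilon$, with $\sqrt\epsilon\le\alpha\le1-\delta$, and with $N\ge\epsilon^{-4/\delta}$. Any algorithm that works with at most $N^{1-\delta}$ generated strategies needs
$$
N^{\Omega(\alpha^{-1}\log(1/\epsilon))}
$$
iterations in the worst case. This holds for a game with a pure equilibrium, and even if queries and deletions are chosen with full knowledge of the game. Theorem 4.1 matches the exponent up to a constant, with memory polynomial in $\log N$, $1/\epsilon$, and $1/\alpha$. Theorem 5.1 treats exact oracles when the queries are equilibria of subgames.

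For Lipschitz games on $[0,1]^n$, with $n,\alpha,\delta$ fixed, the worst-case bounds are as follows.

| Oracle | Queries | Memory | Iterations |
|---|---|---|---|
| $\alpha\le1$ | subgame equilibria | $O(\epsilon^{-n})$ | $O(\epsilon^{-n})$ |
| $\alpha<1$ | arbitrary | $\epsilon^{-(1-\delta)n}$ | $\exp(\Omega(\log^2(1/\epsilon)))$ |
| $\alpha\le1$ | arbitrary, randomized | $\epsilon^{-2}\operatorname{polylog}(1/\epsilon)$ | $\exp(O(\log^2(1/\epsilon)))$ |
| $\alpha=1$ | subgame equilibria | $\epsilon^{-(1-\delta)n}$ | $\exp(\Omega(\epsilon^{-\delta/3}))$ |

The hard games depend on $\epsilon$ and come with a prescribed initial pair. The lower bounds do not cover methods that produce strategies without the oracle, for example by scanning a grid.

## 2 Basic Notions

### 2.1 Games and Oracles

A *game* is a triple $(X,Y,u)$ with compact strategy sets and a continuous function $u\colon X\times Y\to[-1,1]$. Player 1 maximizes $u$ and Player 2 minimizes it. The expected utility of mixed strategies $p,q$ is $U(p,q)$.

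A game has *size* $N$ if $|X|,|Y|\le N$. It is *symmetric* if $X=Y$ and $u(x,y)=-u(y,x)$. It is a *Lipschitz game* if $X=Y=[0,1]^n$ and $u$ is $1$-Lipschitz in each variable for the maximum norm.

For a pair $z=(x,y)$ of pure strategies and a profile $\pi=(p,q)$, put
$$
D(z,\pi):=U(x,q)-U(p,y),\qquad \operatorname{gap}(\pi):=\max_z D(z,\pi).
$$
A profile with gap at most $\epsilon$ is an $\epsilon$-equilibrium, and an $\epsilon$-equilibrium has gap at most $2\epsilon$.

Let $\alpha\in(0,1]$. An *$\alpha$-oracle* answers a query $\pi$ by a pair $z$ with
$$
D(z,\pi)\ge\alpha\operatorname{gap}(\pi).
$$
For $\alpha=1$ the answer is a pair of best responses.

### 2.2 Runs with Bounded Memory

A *run* starts from prescribed singletons $X_1\subseteq X$ and $Y_1\subseteq Y$. In iteration $i$ it queries a profile supported on $X_i$ and $Y_i$, receives $(x_{i+1},y_{i+1})$, and selects nonempty sets
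$$
X_{i+1}\subseteq X_i\cup\{x_{i+1}\},\qquad Y_{i+1}\subseteq Y_i\cup\{y_{i+1}\}.
$$
The run has *memory* $k$ if $|X_i|+|Y_i|\le k$ for all $i$. It *reaches accuracy $\epsilon$* once its sets support some profile with gap at most $\epsilon$.

We put no restriction on how the choices are made. A lower bound for all runs thus applies to randomized algorithms and to every stopping rule.

The double oracle algorithm queries an equilibrium of $(X_i,Y_i,u)$ and deletes nothing. The following bound is a standard packing argument; see Appendix B.

**Proposition 2.1.** *With any $\alpha$-oracle, the double oracle algorithm reaches accuracy $\epsilon$ within $2N$ iterations in a game of size $N$, and within $2\lceil 2/(\alpha\epsilon)\rceil^n$ iterations in a Lipschitz game.*

### 2.3 Butterfly Graphs

Let $b\ge2$ and $r,d\ge1$ be integers. The directed graph $\Gamma(b,r,d)$ has nodes $(j,w)$, where $j\in\{0,\dots,d\}$ is the *level* and $w\in\{0,\dots,b-1\}^r$. The coordinates of $w$ are indexed modulo $r$. Level $0$ contains only the *root* $(0,\mathbf 0)$, and every other level contains all words.

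For $j<d$ and $0\le t<b$, the $t$-th *child* of $(j,w)$ is $(j+1,w')$, where $w'$ arises from $w$ by setting coordinate $j$ to $t$.

**Proposition 2.2.** *Let $F_i\subseteq A_i$, $i=1,\dots,T$, be sets of nodes with $A_1=\emptyset$ and $|A_i|\le k$. Assume the following.*

> **(P)** *If $s<t$, $v\notin A_s$, and $v\in F_t$, then every child of $v$ belongs to $F_i$ for some $i\in[s,t]$.*

*If the root belongs to $F_T$, then $T-1\ge\lfloor b^r/(4k)\rfloor^{\lfloor d/r\rfloor}$.*

We call the nodes in $A_i$ *active* and those in $F_i$ *finished*. The proof in Appendix A adapts the classical pebbling argument for stacked graphs (Paul and Tarjan 1978; Lengauer and Tarjan 1982). Our task is to construct games in which every run satisfies (P).

## 3 Lower Bound for Approximate Oracles

**Theorem 3.1.** *For every $\delta\in(0,1)$ there are $c,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $\sqrt\epsilon\le\alpha\le1-\delta$, and $N\ge\epsilon^{-4/\delta}$. There are a symmetric game of size $N$ with a pure equilibrium, an $\alpha$-oracle, and an initial pair such that every run with memory $N^{1-\delta}$ needs at least*
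$$
N^{c\,\alpha^{-1}\ln(1/\epsilon)}
$$
*iterations to reach accuracy $\epsilon$.*

We place a copy of the bigger-number game (Zhang and Sandholm 2024) at each node of a butterfly graph. The oracle lets the algorithm advance in a copy only when it holds the largest number of a particular child copy. The stakes grow geometrically with the level. Hence any query that makes a forbidden advance attractive also makes some permitted response nearly as attractive.

*Proof.* Fix integers $b,r,d$, to be chosen in Step 5, and put
$$
\gamma:=\frac{1-\alpha}{1+\alpha},\qquad \Lambda:=\frac1{1-\gamma},\qquad \theta_j:=\gamma^{2(d-j)},\qquad g:=\frac{\theta_0}{2\Lambda}.
$$
Note that $\Lambda>1$ and $2\Lambda-1=1/\alpha$.

*Step 1: the game.* Each node $v$ of $\Gamma(b,r,d)$ carries a *track* of strategies $(v,0),\dots,(v,b)$. The strategy $(v,b)$ is the *end* of the track. If $v$ has level less than $d$ and $t<b$, then $(v,t)$ *points* to the $t$-th child of $v$. No other strategy points anywhere. Define
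$$
a(x,y):=\begin{cases}
\theta_j & \text{if } x=(v,t),\ y=(v,t'),\ t>t', \text{ and } v \text{ has level } j,\\
\theta_j/\gamma & \text{if } y \text{ has level } j \text{ and points to the node of } x,\\
g & \text{if } x \text{ lies on the root track and } y \text{ does not},\\
0&\text{otherwise.}
\end{cases}
$$
The cases are disjoint and $0\le a\le1$. Let $u(x,y):=a(x,y)-a(y,x)$. Both players start from position $0$ of the root track.

Denote the end of the root track by $x^*$. It wins at least $g$ against every other strategy, so $(x^*,x^*)$ is an equilibrium. Moreover, a profile whose supports both avoid $x^*$ has gap at least
$$
2g=(1-\gamma)\gamma^{2d}>\alpha\gamma^{2d}.\tag{1}
$$

*Step 2: the oracle.* Let $q$ be a mixed strategy with support $S$. Call a node *closed* if the end of its track lies in $S$, and *open* otherwise.

The *frontier* $f(v)$ of a node $v$ is found by a walk along its track. The walk starts at the largest position that lies in $S$, or at position $0$ if there is none. It moves forward until it stands at the end or at a strategy pointing to an open node.

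If $x^*\notin S$, the response to $q$ is a frontier maximizing $U(\cdot,q)$ among all frontiers. If $x^*\in S$, it is any best response. A query $(p,q)$ is answered by the responses to $q$ and to $p$.

*Step 3: the approximation factor.* Put $e(q):=\max_xU(x,q)$. By symmetry, $\operatorname{gap}(p,q)=e(p)+e(q)$. It therefore suffices to prove $\beta\ge\alpha e(q)$ when $x^*\notin S$, where
$$
\beta:=\max_vU(f(v),q).
$$
Let $q(v)$ be the probability of the track of $v$, and let $q^\to(v)$ be the probability of the strategies pointing to $v$. Put $s:=q(\text{root})$ and
$$
G_{\text{root}}:=\theta_0s+g,\qquad
G_v:=\theta_jq(v)+\frac{\theta_{j-1}}{\gamma}q^\to(v)\quad\text{for } v \text{ of level } j\ge1.
$$
The third case in the definition of $a$ contributes $g-gs$ to $U(x,q)$ if $x$ lies on the root track, and $-gs$ otherwise. Hence
$$
U(x,q)+gs\le G_v\quad\text{for every } x \text{ on the track of } v.\tag{2}
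$$

Let $G^*$ be the largest $G_v$ over open nodes. Consider an open node $v$ of level $j$, and write $f=f(v)$. If $f$ is the end, then $q(f)=0$ and (2) is an equality for $x=f$. Otherwise $f$ points to an open node $v'$, and no position beyond $f$ lies in $S$. Since $\gamma\theta_{j+1}=\theta_j/\gamma$ and $q^\to(v')\ge q(f)$,
$$
G_v-\bigl(U(f,q)+gs\bigr)=\theta_jq(f)+\frac{\theta_j}{\gamma}q(v')\le\gamma G_{v'}.
$$
In both cases $G_v\le\beta+gs+\gamma G^*$. Taking the maximum over open nodes gives
$$
G^*\le\Lambda(\beta+gs).\tag{3}
$$
The root is open, so $G^*\ge\theta_0s=2\Lambda gs$. Together with (3), this yields $0\le gs\le\beta$. By (2) and (3), every strategy $x$ on an open track satisfies
$$
U(x,q)\le\Lambda\beta+(\Lambda-1)gs\le(2\Lambda-1)\beta=\beta/\alpha.
$$
On a closed track the frontier is the end, which weakly dominates the other positions. There $U(x,q)\le\beta$. Thus we have an $\alpha$-oracle.

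*Step 4: pebbling.* Consider a run with memory $k$ up to the first time at which $P_i:=X_i\cup Y_i$ contains $x^*$. Declare $v$ active at time $i$ if $P_i$ contains a positive position of its track, and finished if $P_i$ contains its end.

Suppose that $v$ has level less than $d$, is inactive at time $i_0$, and is finished at time $i_1>i_0$. Fix $t<b$. Let $i+1$ be the first time after $i_0$ at which a position of $v$ larger than $t$ is stored. This position was returned in iteration $i$ as a frontier for some $S\subseteq P_i$. The walk defining it started at a position at most $t$ and moved past $t$. So the end of the $t$-th child of $v$ lies in $S$, and that child is finished at time $i\in[i_0,i_1]$.

This proves (P). By (1) and Proposition 2.2, reaching accuracy $\alpha\gamma^{2d}$ takes at least
$$
\lfloor b^r/(4k)\rfloor^{\lfloor d/r\rfloor}\tag{4}
$$
iterations.

*Step 5: parameters.* Take $k:=\lfloor N^{1-\delta}\rfloor$ and
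$$
d:=\left\lfloor\frac{\ln(\alpha/\epsilon)}{2\ln(1/\gamma)}\right\rfloor,\qquad
r:=\lceil4/\delta\rceil,\qquad
b:=\left\lfloor\bigl(N^{1-\delta/4}/2\bigr)^{1/(r+1)}\right\rfloor.
$$
Then $\alpha\gamma^{2d}\ge\epsilon$. From $2\alpha\le\ln(1/\gamma)\le2\alpha/(1-\alpha)$ and the assumptions on $\alpha$ and $N$, we obtain for small $\epsilon_0$
$$
\frac{\delta\ln(1/\epsilon)}{8\alpha}\le d+1\le\frac1\epsilon\le N^{\delta/4}.
$$
The game has at most $(d+1)(b+1)b^r\le N$ strategies. Further, $b^r\ge c_\delta N^{1-\delta/2}$ for some $c_\delta>0$. If $\epsilon_0$ is small enough, then (4) is at least $N^{(\delta/3)\lfloor d/r\rfloor}$, and $\lfloor d/r\rfloor$ is at least a constant multiple of $\alpha^{-1}\ln(1/\epsilon)$. ∎

The assumption $\alpha\le1-\delta$ was used only to bound $d$ from below. The bound $N^{(\delta/3)\lfloor d/r\rfloor}$ remains superpolynomial in $N$ as $\epsilon\to0$ even if the relative error $1-\alpha$ tends to zero, provided that $1-\alpha=\epsilon^{o(1)}$.

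## 4 Recursive Double Oracle Algorithm

We now show that the exponent in Theorem 3.1 has the right order. The algorithm halves the gap at each level of a recursion. Against a profile of gap at most $e$, no pair gains more than $e$. Measured in this unit, the oracle keeps finding gains of order $\alpha$ until the gap is halved. An entropy argument shows that this can last for only $N^{O(1/\alpha)}$ steps.

The use of ordered sequences of responses to bound running time is related to Assos et al. (2023). Supports are kept small by sampling (Althöfer 1994; Lipton and Young 1994), organized as in the merge-and-reduce technique for data streams.

Consider a game of size $N\ge2$ and $\epsilon\in(0,1/2]$. Put
$$
e_j:=2^{1-j},\quad J:=\lceil\log_2(2/\epsilon)\rceil,\quad L:=\left\lceil\frac{400\ln N}{\alpha}\right\rceil,\quad
\sigma:=\frac{\alpha\epsilon}{100},\quad\eta:=\frac{\sigma}{(J+1)(L+1)}.
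$$
Then $\epsilon/2<e_J\le\epsilon$.

To *thin* a profile, replace each of its mixed strategies by the empirical distribution of $m_1$ independent samples. To thin a distribution on pairs, do the same with $m_2$ samples. The numbers $m_1,m_2$ are fixed in the proof below. In Algorithm 4.1, $H$ is a nonempty set of pairs and $Q$ is a list of profiles.

---

**Algorithm 4.1: Recursive Double Oracle Algorithm**

Call $\mathrm{Solve}(J,H)$, where $H$ consists of the initial pair.

$\mathrm{Solve}(j,H)$:

1. If $j=0$, find an equilibrium of the subgame formed by the strategies in $H$. Thin it and return the result.
2. Call $\mathrm{Block}(j,L,H,\emptyset)$. If this call ends without an exit, stop and report failure.

$\mathrm{Block}(j,0,H,Q)$:

1. Let $\pi:=\mathrm{Solve}(j-1,H)$.
2. If $Q$ is empty, return $(\delta_z,\pi)$ for any $z\in H$.
3. Query the average $\bar\pi$ of $Q$, and let $z$ be the answer.
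4. If $D(z,\bar\pi)\le\alpha e_j/4$, *exit*: end the enclosing call $\mathrm{Solve}(j,\cdot)$ with a thinning of $\bar\pi$ as its output.
5. Return $(\delta_z,\pi)$.

$\mathrm{Block}(j,\ell,H,Q)$ for $\ell\ge1$:

1. Let $(\zeta_0,\pi_0):=\mathrm{Block}(j,\ell-1,H,Q)$.
2. Let $(\zeta_1,\pi_1):=\mathrm{Block}(j,\ell-1,H\cup\operatorname{spt}\zeta_0,Q)$.
3. Let $(\zeta_2,\pi_2):=\mathrm{Block}(j,\ell-1,H,Q\text{ extended by }\pi_1)$.
4. Return thinnings of $(\zeta_0+\zeta_1+\zeta_2)/3$ and $(\pi_0+\pi_1+\pi_2)/3$.

---

Here $\delta_z$ is the Dirac measure at $z$, and $\operatorname{spt}$ denotes the support. We allow the oracle a small additive error, which will be useful for Lipschitz games.

**Theorem 4.1.** *Let $\alpha\in(0,1]$, $\epsilon\in(0,1/2]$, and $N\ge2$. Consider a game of size $N$ and an oracle whose answers satisfy $D(z,\pi)\ge\alpha(\operatorname{gap}(\pi)-\epsilon/8)$. From any initial pair, Algorithm 4.1 returns a profile of gap at most $\epsilon$ with probability at least $3/4$. For an absolute constant $C$, it uses at most*
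$$
N^{C\alpha^{-1}\ln(1/\epsilon)}\ \text{iterations and memory}\ \ \epsilon^{-2}\bigl(\alpha^{-1}\ln(N/\epsilon)\bigr)^{C}.
$$

*Proof. Step 1: resources.* There are at most $2\cdot3^{LJ}$ calls of Solve and at most as many queries. This gives the bound on iterations. There are at most $K:=2\cdot3^{L(J+1)}$ thinnings.

A thinning of a profile is *good* if it changes $D(z,\cdot)$ by at most $\eta$ for each of the at most $N^2$ pairs $z$. A thinning of a distribution on pairs is *good* if it changes the probability of $\{z:D(z,\pi)>\sigma\}$ by at most $\alpha/(100L)$, for each of the at most $N^{2m_1}$ possible thinned profiles $\pi$.

By Hoeffding's inequality and a union bound, there are
$$
m_1=O\bigl(\eta^{-2}\ln(NK)\bigr),\qquad m_2=O\bigl(\alpha^{-2}L^2(m_1\ln N+\ln K)\bigr)
$$
such that each thinning is good with conditional probability at least $1-1/(4K)$. From now on assume that all are good.

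At most $J(L+1)$ calls of Block are open at any time, and each holds at most three returned results. The sets $H$ and lists $Q$ consist of these results and the initial pair. The memory is therefore $O(JL(m_1+m_2))$, as claimed.

*Step 2: the invariant.* We prove by induction on $j$ that $\mathrm{Solve}(j,H)$ outputs a thinned profile $\pi$ with
$$
\operatorname{gap}(\pi)\le e_j,\qquad D(z,\pi)\le(j+1)(L+1)\eta\le\sigma\quad\text{for all }z\in H.\tag{5}
$$
For $j=0$, the gap is at most $2$, and $D(z,\cdot)\le0$ on $H$ before thinning.

Let $j\ge1$. The calls of $\mathrm{Block}(j,\cdot)$ form a ternary tree of height $L$. The profile returned by a vertex differs from the average of the profiles at its leaves by at most $L\eta$ in every $D(z,\cdot)$. All leaves use supersets of $H$, so an exit satisfies the second part of (5). At an exit we also have
$$
\operatorname{gap}(\bar\pi)\le e_j/4+\epsilon/8\le e_j/2,
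$$
and thinning adds at most $\eta\le e_j/2$. It remains to show that an exit occurs.

*Step 3: separating functions.* Suppose that none occurs. Each leaf $t$ then returns a pair $z_t$ and a profile $\pi_t$. For an inner vertex $v$, let $\mu_0^v,\mu_1^v,\mu_2^v$ be the empirical distributions of the pairs $z_t$ below its three children. Let $\phi_v(z)$ be the average of $D(z,\pi_t)^+/e_{j-1}$ over the leaves $t$ below its middle child. By induction, $0\le\phi_v\le1$.

For each such leaf, (5) gives $D(\cdot,\pi_t)\le\sigma$ on the support of the distribution $\zeta_0$ returned by the first child. Errors from good thinnings accumulate over at most $L$ levels, so $\mu_0^v\{z:D(z,\pi_t)>\sigma\}\le\alpha/100$. Since $e_{j-1}>\epsilon$,
$$
\mu_0^v(\phi_v)\le\frac{\sigma}{e_{j-1}}+\frac{\alpha}{100}\le0.02\,\alpha,\tag{6}
$$
where $\mu(\phi)$ denotes the expectation of $\phi$ under $\mu$.

The list $Q$ at a leaf $t$ has one entry for every ancestor $v$ such that $t$ lies below the last child of $v$. The value of $D(z_t,\cdot)$ at this entry is at most $e_{j-1}\phi_v(z_t)+L\eta$. If $Q$ is nonempty, the absence of an exit shows that the average of these numbers $\phi_v(z_t)$ exceeds $\alpha/8-\alpha/100\ge0.11\,\alpha$.

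A uniformly random leaf has $L/3$ such ancestors in expectation. Writing $\mathbb E_\ell$ for the average over vertices of height $\ell$, we obtain
$$
\sum_{\ell=1}^L\mathbb E_\ell\,\mu_2^v(\phi_v)\ge0.11\,\alpha L.\tag{7}
$$

*Step 4: entropy.* Fix $v$, omit it from the notation, and put $\mu:=(\mu_0+\mu_1+\mu_2)/3$. We use the standard inequality $\mathrm{KL}(\nu\|\mu)\ge\|\sqrt\nu-\sqrt\mu\|_2^2$ and the elementary bound $(\sqrt a-\sqrt b)^2\ge a/2-b$. The Shannon entropy satisfies
$$
\begin{aligned}
\operatorname{Ent}(\mu)-\frac13\sum_i\operatorname{Ent}(\mu_i)
&=\frac13\sum_i\mathrm{KL}(\mu_i\|\mu)
\ge\frac16\bigl\|\sqrt{\mu_2}-\sqrt{\mu_0}\bigr\|_2^2\\
&\ge\frac16\sum_z\phi(z)\Bigl(\sqrt{\mu_2(z)}-\sqrt{\mu_0(z)}\Bigr)^2
\ge\frac16\Bigl(\frac{\mu_2(\phi)}2-\mu_0(\phi)\Bigr).
\end{aligned}
$$
Average over the vertices of each height and sum over the heights. The left side telescopes to the entropy at the top vertex, which is at most $2\ln N$. By (6) and (7), the right side sums to at least $0.035\,\alpha L/6>2\ln N$. This contradiction proves (5), and $j=J$ gives the theorem. ∎

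## 5 Lower Bound for Exact Oracles

Algorithm 4.1 queries averages of profiles. Call a run a *pruned double oracle run* if every query is an equilibrium of some subgame of $(X_i,Y_i,u)$ and every answer is a pair of exact best responses. For such runs the cost of small memory is exponential, however the ties are broken.

**Theorem 5.1.** *Let $k,h\ge2$ be integers and $r:=\lceil\log_2(8k)\rceil$. There are a game of size $160hkr$ and an initial pair such that every pruned double oracle run with memory $k$ needs at least $2^h$ iterations to reach accuracy $1/(10^4hr^2)$.*

In this game, solving a subgame evaluates a Boolean circuit whose inputs record which strategies are present. The simulation of circuits by linear programs goes back to Dobkin, Lipton, and Reiss (1979). Here it must also withstand the deletion of arbitrary rows and columns.

*Proof. Step 1: clauses.* Put $d:=hr$ and consider $\Gamma(2,r,d)$. Order the Boolean variables as
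$$
a_{-r},\dots,a_{-1},\ s_0,a_0,\ s_1,a_1,\ \dots,\ s_d,a_d.
$$
List their $m:=2r+4d+4$ literals in this order, with each negation directly after its variable, and identify them with $1,\dots,m$. The *address* $\omega_j\in\{0,1\}^r$ of an assignment has coordinate $i$ modulo $r$ equal to $a_i$, for $j-r\le i<j$.

A clause is a set of literals. There are two kinds.

- The *basic clauses* have weight $2$. They are $\{v,\bar v\}$ for every variable $v$, and $\{s_j,a_{j-r},a_j\}$ and $\{\bar s_j,\bar a_{j-r},a_j\}$ for $0\le j\le d$.
- The *node clause* $C(j,w)$ of a node $(j,w)$ has weight $1+j/(d+1)$. It consists of $s_j$ and the $r$ literals that are all false exactly when $\omega_j=w$.

Every clause has at most $R:=r+2$ literals.

The *greedy vector* $\xi\in\{0,1\}^m$ of a family $B$ of clauses is defined from left to right. We set $\xi_v=1$ exactly when some clause in $B$ has last literal $v$ and all its other literals have value $0$. A clause $C$ is *covered* if $\xi(C):=\sum_{v\in C}\xi_v\ge1$.

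Suppose that the greedy vector covers all basic clauses, including those outside $B$. Inspection of the clauses ending at each literal shows that it is a consistent assignment, that $\omega_0=\mathbf 0$, and that $a_j=1$ exactly when $s_j=a_{j-r}$. Consequently,
$$
s_j=1\iff C(j,\omega_j)\in B,\qquad
\omega_{j+1}=\begin{cases}\omega_j&\text{if }s_j=1,\\ \omega_j^{(j)}&\text{if }s_j=0,\end{cases}\tag{8}
$$
where $w^{(j)}$ is $w$ with coordinate $j$ flipped. The uncovered clauses are exactly the $C(j,\omega_j)$ with $s_j=0$.

*Step 2: the game.* Player 1 has rows $0,\dots,m+1$. Put $M:=3m+4$ and describe a mixed strategy $p$ by $\xi_i:=Mp_i-1$. Thus $\xi_i\ge-1$ and $\sum_i\xi_i=2m+2$. Each column $y$ has an affine function $g_y$, listed below.

| Column $y$ | $g_y(\xi)$ |
|---|---|
| $y_-$ | $-\xi_0$ |
| $y_0$ | $5R\,\xi_0$ |
| $y_i$, $1\le i\le m+1$ | $\xi_0+5R\,\xi_i$ |
| a clause $C$ | $\xi_0+\operatorname{weight}(C)\,(\xi(C)-1)$ |
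| $y^*$ | $\xi_0-1/2$ |

The utility is given by
$$
U(p,y):=\frac{g_y(\xi)-c(\xi)}{Z},\qquad c(\xi):=\sum_{v=1}^m32^{-v}\xi_v,\qquad Z:=15RM.
$$
It lies in $[-1,1]$ because $\sum_i|\xi_i|\le2M$. Since $m\le7d$, the game has size $10d\,2^r\le160hkr$. The initial pair is row $0$ and column $y_-$.

The strategy with $\xi_0=0$ and $\xi_1=\dots=\xi_m=1$ earns at least $-1/(31Z)$ against every column except $y^*$. Against any $p$, one of $y_-$ and $y^*$ gives at most $(-1/4+1/31)/Z$. Every profile avoiding $y^*$ thus has gap greater than $1/(6Z)\ge1/(10^4hr^2)$. So the run must generate $y^*$.

*Step 3: best responses.* Let $p$ be an equilibrium strategy of a subgame whose column set $B$ avoids $y^*$. Suppose that a clause or $y^*$ is a best response to $p$. Lemma B.2 shows that $\xi_0=0$ and that $(\xi_1,\dots,\xi_m)$ is the greedy vector of the clauses in $B$.

Uncovered clauses then have $g_C=-\operatorname{weight}(C)\le-1$, covered clauses have $g_C\ge0$, and $g_{y^*}=-1/2$. There are two consequences.

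- If $C(j,w)$ is a best response, it is an uncovered clause of largest weight. All basic clauses are covered, $\omega_j=w$, $s_j=0$, and $s_{j'}=1$ for all $j'>j$. By (8), $B$ contains $C(j',w^{(j)})$ for all $j'>j$.
- If $y^*$ is a best response, all clauses are covered. By (8), $B$ contains $C(j,\mathbf 0)$ for all $j$.

*Step 4: pebbling.* Consider the run up to the iteration that first generates $y^*$. Declare $(j,w)$ active at time $i$ if $C(j,w)\in Y_i$, and finished if $C(j',w)\in Y_i$ for all $j'\ge j$.

Suppose that $j<d$ and that $(j,w)$ is inactive at time $s$ and finished at time $t>s$. Its child $(j+1,w)$ is finished at time $t$. Its other child $(j+1,w^{(j)})$ is finished whenever $C(j,w)$ is generated, which happens at some time in $[s,t]$. Hence (P) holds.

The root is finished when $y^*$ is generated. Since $2^r\ge8k$, Proposition 2.2 gives at least $2^h$ iterations. ∎

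## 6 Lipschitz Games

**Theorem 6.1.** *Fix $n\ge1$, $\delta\in(0,1)$, and $\alpha\in(0,1]$. There are $c,C>0$ such that the following statements hold for all sufficiently small $\epsilon$.*

1. *If $\alpha<1$, there are a Lipschitz game, an $\alpha$-oracle, and an initial pair such that every run with memory $\epsilon^{-(1-\delta)n}$ needs at least $\exp(c\ln^2(1/\epsilon))$ iterations to reach accuracy $\epsilon$.*
2. *A randomized algorithm with memory $\epsilon^{-2}\ln^C(1/\epsilon)$ returns a profile of gap at most $\epsilon$ within $\exp(C\ln^2(1/\epsilon))$ iterations, with probability at least $3/4$. This holds for every Lipschitz game, $\alpha$-oracle, and initial pair.*
3. *There are a Lipschitz game and an initial pair such that every pruned double oracle run with memory $\epsilon^{-(1-\delta)n}$ needs at least $2^{\lfloor\epsilon^{-\delta/3}\rfloor}$ iterations to reach accuracy $\epsilon$.*

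*Proof.* Lemma B.1 embeds a game of size $N$ in a Lipschitz game. It multiplies utilities by some $\lambda\ge N^{-1/n}/12$, and all best responses are embedded strategies. Gaps of embedded profiles are therefore multiplied by $\lambda$. An oracle of the finite game extends by answering all other queries exactly, and runs from an embedded pair stay in the finite game.

*Item 1.* Put $\delta':=\min\{\delta/2,1-\alpha\}$ and $\kappa:=\delta'/8$. Apply Theorem 3.1 with parameter $\delta'$, accuracy $\epsilon^\kappa$, and $N:=\lceil\epsilon^{-(1-2\kappa)n}\rceil$. Its assumptions hold for small $\epsilon$, since $N\ge\epsilon^{-1/2}=(\epsilon^\kappa)^{-4/\delta'}$. Moreover, $N^{1-\delta'}\ge\epsilon^{-(1-\delta)n}$ and $\lambda\epsilon^\kappa\ge\epsilon^{1-\kappa}/24\ge\epsilon$.

*Item 2.* Divide the cube into $N:=\lceil64/(\alpha\epsilon)\rceil^n$ equal cubes, and round strategies to their centres when evaluating $u$. This changes $D$ and the gap by at most $\alpha\epsilon/32$. In the rounded game the oracle thus satisfies $D(z,\pi)\ge\alpha(\operatorname{gap}(\pi)-\epsilon/16)$. Run Algorithm 4.1 on that game with accuracy $\epsilon/2$, each stored strategy representing its cube. By Theorem 4.1, the output has true gap at most $\epsilon$ with probability at least $3/4$.

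*Item 3.* Apply Theorem 5.1 with $k:=\lceil\epsilon^{-(1-\delta)n}\rceil$ and $h:=\lfloor\epsilon^{-\delta/3}\rfloor$. After embedding, its accuracy is at least a constant multiple of $\epsilon^{1-\delta}h^{-2}r^{-3}\ge\epsilon^{1-\delta/3}r^{-3}$. This exceeds $\epsilon$ for small $\epsilon$, because $r=O(\ln(1/\epsilon))$. ∎

## 7 Conclusions

With responses that are optimal up to any fixed factor below one, no strategy generation algorithm for Lipschitz games can lower the memory exponent $n$ of the double oracle algorithm and remain polynomial in $1/\epsilon$. For memory $\epsilon^{-a}$ with $2<a<n$, the optimal worst-case number of iterations is $\exp(\Theta(\log^2(1/\epsilon)))$. With exact responses, pruning the double oracle algorithm to such memory can cost exponentially many iterations, whereas averaged queries need only quasi-polynomially many.

One case remains open. For exact oracles with arbitrary queries we have the quasi-polynomial upper bound but no superpolynomial lower bound. We do not know whether memory polynomial in $\log N$ and $1/\epsilon$ allows a polynomial number of iterations in that setting.

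## Appendix A: Pebbling Butterfly Graphs

*Proof of Proposition 2.2.* Put $W:=b^r$, $\rho:=\lfloor W/(4k)\rfloor$, and $h:=\lfloor d/r\rfloor$. Since $T\ge2$, we may assume $\rho,h\ge1$.

Repeated use of (P) gives the following fact. If a node is finished at some time in $[s,t]$, and a directed path starting at it avoids $A_s$, then the last node of the path is finished at some time in $[s,t]$.

Call a time interval *$\ell$-rich* if at least $2k$ distinct nodes of level $\ell r$ are finished at some time in it. Such an interval has length at least one, since $|F_i|\le k$. If $W/2$ nodes of level $\ell r$ are finished during an interval, then it contains $\rho$ intervals that are $\ell$-rich and have disjoint interiors. To see this, choose one time for each node, sort these times, and form consecutive groups of $2k$.

Every node of level $r$ is reachable from the root, and $A_1=\emptyset$. Hence $[1,T]$ contains $\rho$ intervals that are $1$-rich and have disjoint interiors.

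Now let $[s,t]$ be $\ell$-rich with $1\le\ell<h$, and choose $2k$ nodes witnessing this. Exactly one path joins a given node of level $\ell r$ to a given node of level $(\ell+1)r$. A node of level $\ell r+i$, where $0\le i\le r$, lies on $b^ib^{r-i}=W$ of all these paths. Of the $2kW$ paths starting at the chosen nodes, at most $kW$ therefore meet $A_s$.

Some chosen node thus starts at least $W/2$ paths that avoid $A_s$. Their last nodes are distinct and are finished during $[s,t]$. So $[s,t]$ contains $\rho$ intervals that are $(\ell+1)$-rich and have disjoint interiors.

By induction, $[1,T]$ contains $\rho^h$ intervals of length at least one with disjoint interiors. ∎

## Appendix B: Proofs and Additional Results

*Proof of Proposition 2.1.* Let $\pi=(p,q)$ be the query in iteration $i$, with answer $z=(x_{i+1},y_{i+1})$. If $D(z,\pi)\le\alpha\epsilon$, then $\operatorname{gap}(\pi)\le\epsilon$.

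Otherwise one response improves on $U(p,q)$ by more than $\alpha\epsilon/2$; say it is $x_{i+1}$. No strategy in $X_i$ improves on $U(p,q)$, so $x_{i+1}$ is new. In a Lipschitz game its distance from $X_i$ exceeds $\alpha\epsilon/2$. It then lies in a previously empty cell of a fixed partition into $\lceil2/(\alpha\epsilon)\rceil^n$ equal cubes. ∎

**Lemma B.1.** *For every game of size $N$ and every $n$, there are $\lambda\ge N^{-1/n}/12$ and a Lipschitz game containing it as a subgame, with utilities multiplied by $\lambda$. Every best response in the Lipschitz game belongs to this subgame.*

*Proof.* Put $\ell:=\lceil N^{1/n}\rceil$ and $\lambda:=1/(6\ell)$. Divide $[0,1]^n$ into $\ell^n$ equal cubes. Assign distinct centres $c_i$ to the rows, and let $\varphi_i(x):=(1-2\ell\|x-c_i\|_\infty)^+$. Define $\psi_j$ for the columns in the same way. For the payoff matrix $(u_{ij})$, put
$$
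u(x,y):=\lambda\Bigl(\sum_{i,j}u_{ij}\varphi_i(x)\psi_j(y)+2\sum_i\varphi_i(x)-2\sum_j\psi_j(y)\Bigr).
$$
At the assigned centres this equals $\lambda u_{ij}$.

Against any mixed strategy, the utility of Player 1 is a constant plus a combination of the $\varphi_i$ with coefficients in $[\lambda,3\lambda]$. The supports of the $\varphi_i$ have disjoint interiors. The utility is therefore $1$-Lipschitz in $x$ and is maximized only at assigned centres. The argument for Player 2 is the same. ∎

**Lemma B.2.** *In the game of Theorem 5.1, let $p$ be an equilibrium strategy of a subgame whose column set $B$ avoids $y^*$. Suppose that some best response $y$ to $p$ is a clause or $y^*$. Then $\xi_0=0$, and $(\xi_1,\dots,\xi_m)$ is the greedy vector of the clauses in $B$.*

*Proof. Step 1: all rows are used.* Put $\tau:=\max\{1/R,\,-\min_{i\ge1}\xi_i\}$. Then
$$
g_y(\xi)-\xi_0\ge-2(R\tau+1)\ge-4R\tau.
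$$
If $\min_{i\ge1}\xi_i\le-1/R$, some column $y_i$ has $g_{y_i}(\xi)-\xi_0=-5R\tau$ and is a strictly better response. Hence $\xi_i>-1/R$ for all $i\ge1$, and $g_y(\xi)\ge\xi_0-4$.

Comparison with $y_0$ gives $\xi_0\ge-4/(5R-1)\ge-2/7$. Thus $p$ has full support. The subgame contains all rows, and $\xi$ is an interior maximizer of
$$
\Phi:=\min_{y'\in B}g_{y'}-c
$$
over the whole simplex.

*Step 2: $B$ contains $y_-$ and $y_0$.* Suppose that $y_-\notin B$. Increase $\xi_0$ by a small $t>0$ and decrease every other coordinate by $t/(m+1)$. Since $m+1\ge5R$, no $g_{y'}$ with $y'\in B$ decreases, whereas $c$ strictly decreases. This contradicts optimality.

So $y_-\in B$, and $\Phi(\xi)\le-\xi_0-c(\xi)\le2/7+1/93$. If $y_0\notin B$, the point with $\xi_0=-1/2$ and $\xi_1=\dots=\xi_m=2$ has $\Phi\ge1/2-2/31$. This is larger, so $y_0\in B$.

*Step 3: comparison with a greedy point.* Put $\xi'_0:=0$. For $v=1,\dots,m$ in turn, let $\xi'_v$ be the largest of the following numbers:

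- $-1/R$;
- $0$, if $y_v\in B$;
- $1-\xi'(C\setminus\{v\})$, for every clause $C\in B$ with last literal $v$.

Then $\xi'_v\le2$, so the remaining coordinate satisfies $\xi'_{m+1}\ge2$. All $g_{y'}(\xi')$ with $y'\in B$ are nonnegative, and therefore $\Phi(\xi')\ge-c(\xi')$.

Let $\nu$ be the largest of $0$, the numbers $-\xi_v$ with $y_v\in B$ and $1\le v\le m$, and the numbers $1-\xi(C)$ with $C\in B$. We claim that $\min_{y'\in B}g_{y'}(\xi)\le-\nu/2$. If $\nu>0$, some column in $B$ has value at most $\xi_0-\nu$, and we average it with $y_-$. If $\nu=0$, we use $y_-$ and $y_0$.

With $\Delta:=\xi-\xi'$, optimality of $\xi$ now gives
$$
c(\Delta)\le-\nu/2.\tag{9}
$$
In each of the three cases defining $\xi'_v$, the positive and negative parts of $\Delta$ satisfy
$$
\Delta_v^-\le\nu+\sum_{1\le i<v}\Delta_i^+.\tag{10}
$$
Summing with the weights $32^{-v}$ yields
$$
c(\Delta)\ge\frac{30}{31}\sum_{v=1}^m32^{-v}\Delta_v^+-\frac{\nu}{31}.
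$$
Together with (9), this forces $\nu=0$ and $\Delta_v^+=0$ for $1\le v\le m$. By (10), $\xi_v=\xi'_v$ for these $v$.

The inequality $\Phi(\xi)\ge\Phi(\xi')$ then implies $\min\{-\xi_0,5R\xi_0\}\ge0$, so $\xi_0=0$. Finally, $\xi_v>-1/R$ excludes the first case in the definition of $\xi'_v$. By induction on $v$, the other candidates are integers at most $1$. Hence $\xi_v\in\{0,1\}$, and $\xi_v=1$ exactly when the greedy rule prescribes it. ∎

## References

Adam, L.; Horčík, R.; Kasl, T.; and Kroupa, T. 2021. Double oracle algorithm for computing equilibria in continuous games. In *AAAI*, 5070–5077.

Althöfer, I. 1994. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications* 199: 339–355.

Assos, A.; Attias, I.; Dagan, Y.; Daskalakis, C.; and Fishelson, M. 2023. Online learning and solving infinite games with an ERM oracle. arXiv:2307.01689.

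Dobkin, D.; Lipton, R. J.; and Reiss, S. 1979. Linear programming is log-space hard for P. *Information Processing Letters* 8(2): 96–97.

Ficici, S. G.; and Pollack, J. B. 2003. A game-theoretic memory mechanism for coevolution. In *GECCO*.

Hazan, E.; and Koren, T. 2016. The computational power of optimization in online learning. In *STOC*.

Kroupa, T.; and Votroubek, T. 2021. Multiple oracle algorithm to solve continuous games. arXiv:2109.04178.

Lanctot, M.; et al. 2017. A unified game-theoretic approach to multiagent reinforcement learning. In *NeurIPS*, 4190–4203.

Lengauer, T.; and Tarjan, R. E. 1982. Asymptotically tight bounds on time-space trade-offs in a pebble game. *Journal of the ACM* 29(4): 1087–1130.

Li, B.; and Huang, L. 2026. Interior meta-solvers break an exponential double oracle barrier. arXiv:2612.39194.

Lipton, R. J.; and Young, N. E. 1994. Simple strategies for large zero-sum games with applications to complexity theory. In *STOC*.

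Marsden, A.; Sharan, V.; Sidford, A.; and Valiant, G. 2022. Efficient convex optimization requires superlinear memory. In *COLT*.

McMahan, H. B.; Gordon, G. J.; and Blum, A. 2003. Planning in the presence of cost functions controlled by an adversary. In *ICML*, 536–543.

Paul, W. J.; and Tarjan, R. E. 1978. Time-space trade-offs in a pebble game. *Acta Informatica* 10: 111–115.

Peng, B.; and Rubinstein, A. 2023. Near optimal memory-regret tradeoff for online learning. In *FOCS*.

Yu, J.; and Blanchard, M. 2026. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320.

Zhang, B. H.; and Sandholm, T. 2024. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797.
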